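\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\Jl}{J_{\mathrm{LTI}}}
\newcommand{\Jc}{J_{\mathrm{causal}}}
\newcommand{\Jf}{J_{\mathrm{fb}}}

\begin{document}
\title{Exactly When LTI Control Is Optimal over a\\ White Gaussian Channel without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear plant with Gaussian disturbances, one control input and one measurement is controlled over a Gaussian channel with a signal-to-noise ratio (SNR) constraint. The encoder does not see the channel output. Johannesson, Rantzer and Bernhardsson found the best linear time-invariant (LTI) encoder and decoder for this problem and asked whether other controllers perform better.

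We settle the question for white channel noise, for plants that have no poles on the unit circle and satisfy the regularity conditions of LQG control. At any SNR that permits LTI stabilization, the best LTI controller is optimal among all causal controllers if and only if it cannot be improved even by adding noiseless channel feedback. This condition can be tested on the LTI solution, and it is very restrictive. For example, it fails at every such SNR for the standard first-order plant with any control penalty or any measurement noise. We also determine all plants for which it holds at arbitrarily high SNR. For colored noise, we give a sufficient condition for an LTI controller to be improvable. The improvements are strict, but their size is not estimated.
\end{abstract}

\begin{IEEEkeywords}
Control over noisy channels, linear-quadratic-Gaussian control, nonclassical information patterns, signal-to-noise ratio, zero-delay coding
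\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} the sensor and the actuator of a control loop communicate over a noisy channel, the controller consists of two parts that know different things. Linear strategies need not be optimal in such problems, even with linear dynamics, quadratic cost and Gaussian noise \cite{wits}. Most design methods for SNR-constrained channels nevertheless search among LTI controllers.

Johannesson, Rantzer and Bernhardsson \cite{jrb} completed this search for the basic architecture, in which no link leads from the decoder back to the encoder. They reduced it to a convex problem followed by a spectral factorization. They closed by asking whether non-LTI controllers give better performance. This paper answers that question for white channel noise, and in part for colored noise.

\subsection{Main Result and Outline}
Three optimal costs are compared:
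\[
\Jf\le\Jc\le\Jl .
\]
Here $\Jl$ is the value found in \cite{jrb}, and $\Jc$ is the optimum over all causal controllers in the same architecture. In $\Jf$ the encoder is also given the past channel outputs. The plant has a scalar input and a scalar measurement and satisfies the assumptions of Section~\ref{sec:problem}. The SNR is any value that permits LTI stabilization.

The main result, Theorem~\ref{thm:main}, is that for white channel noise
\[
\Jc=\Jl\quad\Longleftrightarrow\quad\Jf=\Jl .
\]
These equalities hold exactly when the optimal LTI loop has a white channel output and its sensitivity function has no inner factor beyond one forced by the plant. There are three consequences for white noise.
\begin{itemize}
\item LTI control is suboptimal at every such SNR if the classical LQG loop has more than $n_x$ distinct nonzero poles that are not poles or zeros of the plant. Here $n_x$ is the plant order, so that loop has $2n_x$ poles in all.
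\item LTI control is optimal at arbitrarily high SNR for one explicit family of plants only. For that family it is optimal at every SNR that permits stabilization.
\item In zero-delay transmission of a non-white Gaussian source with a positive rational spectrum, a nonlinear code beats all linear codes, including time-varying ones, at every SNR.
\end{itemize}

The main tool is Theorem~\ref{thm:improve}, which also covers colored noise. It keeps a given linear loop and inserts a nonlinear map on each side of the channel. The loop then behaves, in its average second moments, as if the channel were better. Only $\Htwo$ bounds are needed, so the construction applies to the exact LTI optimum, which need not be rational.

Sections~\ref{sec:notation} and~\ref{sec:problem} give the notation and the problem. Section~\ref{sec:solution} proves the main result, and Section~\ref{sec:plants} derives the consequences. Two technical proofs are in the appendix.

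\subsection{Previous Research}
With channel feedback and white noise, linear control is optimal for first-order plants \cite{bansal}. Sufficient matching conditions for vector plants are given in \cite{tsm}. The underlying information bound is computed in \cite{silva,tanaka}, and for scalar input and measurement it is attained by linear filters around a white channel with feedback \cite{silva}. These results rest on the principle that uncoded transmission is optimal when source and channel are matched \cite{gastpar}. Lemma~\ref{lem:converse} below is an argument of this known type. What is new is the necessity of matching when there is no channel feedback, and the resulting classification of plants.

Without channel feedback, a constant encoder gain is optimal for minimum variance control of a first-order plant \cite{fmb}. Time-varying controllers can lower the SNR needed to stabilize plants with delays or non-minimum phase zeros \cite{bmf}. The open-loop LTI problem is solved in \cite{jscc}. When the decoder has side information, nonlinear maps have been found numerically to beat linear ones, both in static coding \cite{akyol} and in control \cite{lev}. Here the past channel outputs play the role of side information.

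Our improvement uses rare events of large amplitude, an idea familiar from capacity per unit cost \cite{verdu}. Its closest use is by Lu and Li \cite{luli}, who modify a Gaussian tail to find exactly when affine strategies fail in Witsenhausen's two-stage problem. In a feedback loop, such a modification must be repeated forever, and each use disturbs all later ones. We handle this by removing the conditional bias of the modification exactly. The randomization used for that purpose is then eliminated by Blackwell's approachability argument \cite{blackwell}.

\section{Notation}\label{sec:notation}
Transfer functions have real coefficients and are written in the delay variable $\zeta=z^{-1}$. Any power series in $\zeta$ defines a causal filter. A rational function is \emph{stable} if it has no poles in $|\zeta|\le1$. The mean over the unit circle $\T$ is written $\int$. A bar denotes conjugation on $\T$, and $\langle F,G\rangle=\int\bar FG$.

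We use the Hardy spaces $\mathcal H_p$ of the disk, the Smirnov class $\mathcal N^+$ and inner-outer factorization \cite{garnett}. In particular, $\mathcal N^+$ is closed under division by outer functions, and $\mathcal N^+\cap\mathcal L_p=\mathcal H_p$. By the Cauchy--Schwarz inequality, the coefficients of $G\in\Htwo$ satisfy
\begin{equation}\label{eq:l1}
\textstyle\sum_{j\le k}|G_j|=o(\sqrt k).
\end{equation}

Signals in the loop vanish for $k<0$. We write
\[
\av{e}^2=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\E|e_k|^2 .
\]
This defines a seminorm. Parseval's identity, applied to truncated signals, gives $\av{Fe}\le\norm F_\infty\av e$ for every Laurent polynomial $F$.

\section{Problem Formulation}\label{sec:problem}
The plant has order $n_x$ and is given by
\begin{align*}
x_{k+1}&=Ax_k+B_1v_k+B_2u_k,\\
z_k&=C_1x_k+D_{11}v_k+D_{12}u_k,\qquad y_k=C_2x_k+D_{21}v_k ,
\end{align*}
where $u$ and $y$ are scalar and $v$ is standard Gaussian white noise. Its transfer functions are $G_{zv},G_{zu},G_{yv},G_{yu}$. Throughout the paper we assume the following.
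\begin{itemize}
\item $(A,B_2)$ is stabilizable, $(C_2,A)$ is detectable, and $A$ has no eigenvalue on $\T$.
\item The vectors $G_{zu}$ and $G_{yv}$ do not vanish anywhere on $\T$.
\item The classical LQG controller is not zero. Otherwise no channel is needed.
\end{itemize}
The initial state is zero-mean Gaussian and independent of the noises, with the covariance that makes the Kalman filter time-invariant.

The channel maps its input $t$ to $r=t+Hw$, where $w$ is standard Gaussian white noise independent of $v$. Both $H$ and $1/H$ are stable, and the scale is fixed by $H(0)=1$. White noise means $H=1$. The constraint is $\av t^2\le\sigma^2$, where $\sigma^2>0$.

A \emph{causal controller} consists of measurable maps $t_k=t_k(y_0,\dots,y_k)$ and $u_k=u_k(r_0,\dots,r_k)$. It is \emph{admissible} if all signals have finite second moments, $\av x<\infty$ and $\E|x_k|^2=o(k)$. The infimum of $\av z^2$ over admissible controllers that meet the constraint is $\Jc$. Restricting to LTI maps gives $\Jl$. Allowing $t_k$ to depend also on $r_0,\dots,r_{k-1}$ gives $\Jf$. We call $\sigma^2$ \emph{feasible} if $\Jl<\infty$.

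Standard LQG theory puts the problem in a normal form. Under the assumptions above, both Riccati equations have stabilizing solutions \cite{ts}. Write the Kalman predictor and the LQG control law as
\[
\hat x_{k+1}=A\hat x_k+B_2u_k+K_f\epsilon_k,\qquad y_k=C_2\hat x_k+\sigma_y\epsilon_k,\qquad u^\circ_k=K_c\hat x_k+K_d\epsilon_k ,
\]
with $\sigma_y>0$. The innovation $\epsilon$ is standard Gaussian white noise that does not depend on the controller. Completion of squares gives
\[
\sum_{k<n}\E|z_k|^2=nJ_0+\sum_{k<n}\E e_k^2+\E(x_0^TX_cx_0-x_n^TX_cx_n),\qquad e=\sigma_u(u^\circ-u).
\]
Here $J_0$ is the classical LQG cost, $X_c$ solves the control Riccati equation, and $\sigma_u>0$. The identity holds for nonlinear controllers too, since $u_k$ is a function of $\epsilon$ and $w$ up to time $k$. Define
\[
\Gamma=\sigma_u\big(K_d+K_c(zI-A)^{-1}K_f\big),\quad
\Lambda=\sigma_u\big(1-K_c(zI-A)^{-1}B_2\big),\quad
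\Theta=\sigma_y+C_2(zI-A)^{-1}K_f ,
\]
and
\[
L=\frac{G_{yu}}{\Lambda\Theta},\qquad S_0=1+L\Gamma .
\]
Then $\Gamma\ne0$, and $S_0$ is the sensitivity function of the LQG loop. Write $\Gamma=N/M$ with coprime polynomials and $M(0)=1$.

\begin{lem}\label{lem:normal}
The causally invertible changes of variables $\tilde u=\Lambda u$ and $\tilde y=\Theta^{-1}y$ give
\begin{equation}\label{eq:normal}
e=\Gamma\epsilon-\tilde u,\qquad \tilde y=\epsilon+L\tilde u .
\end{equation}
An admissible controller has cost $J_0+\av e^2$. A controller of finite power is admissible if $\av e<\infty$ and $\E e_k^2=o(k)$. The functions $L/M$ and $S_0/M$ are stable, and $L(0)=0$.
\end{lem}
\begin{IEEEproof}
The first two claims follow from the definitions. For the third, $\hat x$ is the state of a system with the stable matrix $A+B_2K_c$ and inputs $e$ and $\epsilon$, while $x-\hat x$ is stationary.

Let $M_A=\det(I-\zeta A)$, which is a multiple of $M$. The polynomials $M_A\Lambda$ and $M_A\Theta$ vanish exactly at the reciprocals of the nonzero regulator and filter poles. Hence
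\begin{equation}\label{eq:L}
\frac{L}{M_A}=\frac{M_AG_{yu}}{(M_A\Lambda)(M_A\Theta)}
\end{equation}
is stable and vanishes at $0$. In the LQG loop $e=0$ and $y=\Theta S_0\epsilon$. Thus $\Theta S_0$ is stable, and so is $S_0/M_A$.
\end{IEEEproof}

\section{Optimality of LTI Control}\label{sec:solution}
The solution has four parts. The first describes the LTI optimum. The second improves on LTI controllers that do not use the channel fully. The third identifies LTI controllers that cannot be improved, and the fourth shows that for white noise no other case occurs.

\subsection{Linear Designs}
For $t=C\tilde y$ and $\tilde u=Dr$, put $S=1/(1-LDC)$, $\Phi=DCS$, $f=\Gamma-\Phi$, $c=CS$ and $d=DS$. Then
\begin{equation}\label{eq:loop}
t=c\epsilon+(S-1)Hw,\qquad e=f\epsilon-dHw,
\end{equation}
and
\begin{equation}\label{eq:design}
\Phi=\Gamma-f,\qquad S=1+L\Phi=S_0-Lf,\qquad cd=\Phi S .
\end{equation}
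A \emph{linear design} is a triple $f,c,d\in\Htwo$ that satisfies \eqref{eq:design}. Every admissible LTI controller with finite cost and power gives a design. Conversely, every design is realized by $C=c/S$ and $D=d/S$. Its cost is $J_0+\norm f_2^2+\norm{dH}_2^2$, and its power is $P=\norm c_2^2+\norm{(S-1)H}_2^2$. By Lemma~\ref{lem:normal}, $S(0)=1$, $S/M\in\Htwo$, and
\begin{equation}\label{eq:product}
\Phi S=\Gamma S_0-(2S_0-1)f+Lf^2\in\mathcal H_1 .
\end{equation}

With $f$ as the Youla parameter, the functional of \cite{jrb} is $J_0+\varphi(f)$, where
\[
\varphi(f)=\norm f_2^2+\frac{\norm{\Phi SH}_1^2}{\sigma^2-\norm{(S-1)H}_2^2}
\]
and the denominator must be positive. Rational $f$ are used in \cite{jrb}. This gives the same infimum, since $\varphi$ is continuous. The factorization in the next lemma is due to \cite{jrb}; we add attainment and the first-order condition.

\begin{lem}\label{lem:lti}
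Suppose that $\sigma^2$ is feasible. Then $\varphi$ has a minimizer $f\in\Htwo$, and $\Jl=J_0+\varphi(f)$. Every minimizer has $\Phi\ne0$ and gives an optimal design of power $\sigma^2$, in which $d$ is outer and
\begin{equation}\label{eq:factor}
|dH|=\eta|c|,\qquad \eta=\frac{\norm{\Phi SH}_1}{\sigma^2-\norm{(S-1)H}_2^2}.
\end{equation}
If $H=1$, then for every $h\in\Htwo$,
\begin{equation}\label{eq:foc}
\Big\langle f-\frac{d\bar S}{\bar c},\,h\Big\rangle=\eta^2\int\big(|c|^2+|S|^2\big)\frac{Lh}{S},
\end{equation}
and the last integrand is in $\mathcal L_1$.
\end{lem}
\begin{IEEEproof}
A design of power at most $\sigma^2$ makes the denominator positive. Indeed, otherwise $c=0$, which forces $\Phi=0$ and $S=1$. Since $\norm c_2\norm{dH}_2\ge\norm{\Phi SH}_1$, its cost is at least $J_0+\varphi(f)$.

A minimizing sequence for $\varphi$ is bounded in $\Htwo$, so a subsequence converges locally uniformly to some $f$. The three norms in $\varphi$ are lower semicontinuous under this convergence. If the denominators have a positive limit point, $f$ is a minimizer. If they tend to zero, then $\Phi S=0$. In that case $S=1$ and $\varphi(f)=\norm f_2^2$, so $f$ is again a minimizer. But a minimizer cannot have $\Phi=0$, because then $\varphi((1-\varepsilon)\Gamma)=(1-\varepsilon)^2\norm\Gamma_2^2+O(\varepsilon^2)$ would be smaller.

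Take $d$ outer with $|dH|^2=\eta|\Phi SH|$, and let $c=\Phi S/d$. This design has power $\sigma^2$ and cost $J_0+\varphi(f)$.

Let $H=1$. Since $\Phi S\ne0$ almost everywhere, $\varphi$ can be differentiated in the direction $h$ by dominated convergence. Using $L(0)=0$, we get
\[
\Big\langle f-\eta\frac{|S|}{|\Phi|}\Phi,\,h\Big\rangle=\Big\langle\eta\big(|\Phi|+\eta|S|\big)\frac{S}{|S|},\,Lh\Big\rangle .
\]
All four entries are in $\mathcal L_2$. Substituting $\Phi S=cd$ and $|\Phi S|=\eta|c|^2$ gives \eqref{eq:foc}.
\end{IEEEproof}

\subsection{A Nonlinear Improvement}
Fix a design with $cd\ne0$ and power $P$. Let $\vartheta$ be the greatest common inner divisor of $c$ and $S$. Let $W$ be outer with $|W|^2=|c/H|^2+|S|^2$, and take $\vartheta(0)>0$ and $W(0)>0$. Define
\begin{equation}\label{eq:Sigma}
\Sigma=\vartheta(0)^2W(0)^2=\vartheta(0)^2\exp\int\log\big(|c|^2+|SH|^2\big).
\end{equation}
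The exponential is the one-step prediction error variance of the stationary channel output.

Put $\xi=H^{-1}t$. The decoder knows $\xi+w=(c/H)\epsilon+Sw$, and it can form the prediction
\[
s=\Pi(\xi+w),\qquad \Pi=1-\frac{\sqrt\Sigma}{\vartheta W},\qquad \Pi(0)=0 .
\]
The row $(c/H,\ S)/(\vartheta W)$ is in $\mathcal H_\infty$ and has unit length on $\T$. Hence the map from $(\epsilon,w)$ to $s$ is in $\Htwo$. In stationarity, $\xi+w-s$ is white with variance $\Sigma$, and $s$ is a linear function of its strict past.

The stationary values $(t,\xi,s,w)$ at one time are therefore jointly Gaussian, with $w$ independent of the other three and $s$ independent of $\xi-s$. Write
\[
b=\E(\xi-s)^2=\Sigma-1,\qquad X=\E\xi^2,\qquad \tau=\E(t\xi).
\]
We have $b>0$ because $c\ne0$.

The first lemma concerns these Gaussian variables. It says that the encoder can signal a rare large value of $\xi$ by a pulse that the decoder detects reliably.

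\begin{lem}\label{lem:flag}
Suppose that $(b+\delta)^2>b(b+1)$, and let $\varepsilon>0$. There are $R\ge1$ and trigonometric polynomials $\phi:\mathbb R\to[0,1]$ and $\psi:\mathbb R^2\to[0,1]$ with the following property. Let $\alpha\in\{0,1\}$ equal $1$ with conditional probability $\phi(\xi)$ given $(t,\xi,s,w)$, and put $\psi_*=\psi(\xi+w+R\delta\alpha,\,s)$. Then $p=\E\alpha>0$, and
\begin{equation}\label{eq:flag}
\Big|\frac{\E(\alpha\xi)}{X}-pR\Big|<\varepsilon pR,\qquad
\E\big[|\alpha-\psi_*|\,(1+|w|+|\xi-s|)\big]<\varepsilon p .
\end{equation}
\end{lem}

The pulses will be scheduled by a dither sequence $\omega_0,\omega_1,\dots$ of independent variables, independent of the noises. The second lemma allows this sequence to be fixed in advance. From here to the end of the subsection, $\E$ averages over the noises with the dither fixed, and $\E_k$ averages over $\omega_k$ as well.

\begin{lem}\label{lem:freeze}
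Let $\mathbf n_k$ be random vectors that depend on the noises and on $\omega_0,\dots,\omega_k$. Suppose that $\E|\mathbf n_k|^2$ is bounded uniformly in $k$ and the dither, and that $\E_k(\mathbf n_k\mathbf n_j^T)=0$ for $j<k$. Consider finitely many matrix functions $G\in\Htwo$, and finitely many real sequences $Y_k(\omega_0,\dots,\omega_k)$ that are $o(\sqrt k)$ uniformly in the dither. The dither can be fixed so that, for all of them,
\[
\sum_{k<n}\E|(G\mathbf n)_k|^2\le\sum_{k<n}\E_k\int|G\mathbf n_k|^2+o(n),\qquad
\sum_{k<n}Y_k=\sum_{k<n}\E_kY_k+o(n).
\]
\end{lem}

Both lemmas are proved in the appendix.

\begin{thm}\label{thm:improve}
Let the channel noise be white or colored. Suppose that a linear design with $cd\ne0$ satisfies $\Sigma<1+P$. Then there is a deterministic admissible causal controller, without channel feedback, whose cost and power are both strictly smaller than those of the design.
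\end{thm}
\begin{IEEEproof}
\emph{Step 1: parameters.} The set $\{\delta:\delta^2+2\tau\delta<P\}$ is an interval around $0$ whose endpoints have product $-P$. The set $\{\delta:\delta^2+2b\delta\le b\}$ is an interval around $0$ whose endpoints have product $-b$. Since $b<P$, the first is not contained in the second. So we can fix $\delta$ and $\lambda\in(0,1)$ with
\begin{equation}\label{eq:delta}
(b+\delta)^2>b(b+1),\qquad \delta^2+2\tau\delta<\lambda P .
\end{equation}
We then choose, in this order, a small $\varepsilon$, the objects $R,\phi,\psi$ of Lemma~\ref{lem:flag}, a large integer $m$ and a small probability $q$. Constants in $O(\varepsilon)$ depend only on the design, $H$ and $\delta$. Constants called $K$ may also depend on $R,\phi,\psi$, but not on $m$ or $q$. Put
\[
\gamma=qpR^2/m,\qquad \kappa=\sqrt{1-\lambda\gamma}.
\]
Let $F$ consist of the first $m$ terms of the series of $1/H$. Then $F(0)=1$, and $\norm F_\infty$ is bounded independently of $m$. The sum $\varrho_m$ of the absolute values of the coefficients of $HF-1$ tends to zero as $m\to\infty$.

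For a trigonometric polynomial $h(\xi,s)$, obtain $h^\sharp$ by multiplying each term $e^{i(k_1\xi+k_2s)}$ by $e^{k_1^2/2}$. For all fixed real $\xi$ and $s$,
\begin{equation}\label{eq:sharp}
\E h^\sharp(\xi+w,s)=h(\xi,s),\qquad \E\big[w\,h^\sharp(\xi+w,s)\big]=\partial_\xi h(\xi,s).
\end{equation}
We apply this to $\phi$ and to the mean $\mu(\xi,s)$ of $\alpha-\psi_*$ at fixed $(\xi,s)$, which is also a trigonometric polynomial.

\emph{Step 2: the controller.} Call the multiples of $m$ \emph{slots}. At a slot, the dither consists of a bit $\beta_k$ that equals $1$ with probability $q$, and an independent uniform number in $[0,1]$. The encoder computes $t=\kappa C\tilde y$ and $\xi=H^{-1}t$. It sets $\alpha_k=1$ if the uniform number is below $\phi(\xi_k)$, and $\alpha_k=0$ otherwise. Instead of $t$, it transmits
\[
t+HFa,\qquad a_k=R\delta\beta_k\alpha_k .
\]
The decoder computes $\rho=H^{-1}r=\xi+w+Fa$ and
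\begin{gather*}
\hat\alpha_k=\beta_k\psi(\rho_k,s_k)+\frac{q(1-\beta_k)}{1-q}\,\mu^\sharp(\rho_k,s_k),\qquad
\check\alpha_k=\frac{q(1-\beta_k)}{1-q}\,\phi^\sharp(\rho_k),\\
\rho'=\rho-R\delta F\hat\alpha+R(\hat\alpha-\check\alpha),\qquad s=\Pi\rho',\qquad \tilde u=\kappa^{-1}DH\rho' .
\end{gather*}
Outside the slots, $\beta,a,\hat\alpha,\check\alpha$ are zero. The recursion is causal because $\Pi(0)=0$.

Put $\nu=\beta\alpha-\check\alpha$ and $\nu'=\beta\alpha-\hat\alpha$. These signals are bounded, and $\rho'=\xi+w'$ with
\[
w'=w+R\nu+R(\delta F-1)\nu' .
\]
The loop is thus the linear loop with filters $\kappa C$ and $D/\kappa$ and with noise $w'$:
\begin{equation}\label{eq:newloop}
t=\kappa c\epsilon+(S-1)Hw',\qquad e=f\epsilon-\kappa^{-1}dHw',\qquad s=\kappa\Pi(c/H)\epsilon+\Pi Sw' .
\end{equation}
By \eqref{eq:l1}, $\E t_k^2$ and $\E e_k^2$ are $o(k)$, uniformly in the dither.

Since $\deg F<m$, we have $\rho_k=\xi_k+w_k+a_k$ at a slot. Fix the past and $\epsilon_k$, and average over $w_k$ and $\omega_k$. By \eqref{eq:sharp}, each of $\beta_k\alpha_k$, $\hat\alpha_k$ and $\check\alpha_k$ has mean $q\phi(\xi_k)$. Hence $w_k$, $\nu_k$ and $\nu_k'$ have conditional mean zero. This is exact, although $(\xi_k,s_k)$ is no longer Gaussian.

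\emph{Step 3: fixing the dither.} Let $\mathbf g_k$ be the difference between $(t_k,\xi_k,s_k)$ and its value in the original linear loop, driven by the same $\epsilon$ and $w$. The signals $t,e,\mathbf g$ are outputs of $\Htwo$ filters driven by $\mathbf n=(\epsilon,w,\nu,\nu')$. Fix the dither by Lemma~\ref{lem:freeze}, applied to these filters and to the sequences $\beta_k$ and $\E(2t_ka_k+a_k^2)$.

At a slot, $\E_k(\nu_k^2+\nu_k'^2)\le Kq$. Also $1-\kappa\le\gamma$. Therefore
\begin{equation}\label{eq:close}
\sum_{k<n}\E|\mathbf g_k|^2\le Kqn/m+o(n),\qquad \sum_{k<n}\beta_k=qn/m+o(n).
\end{equation}

\emph{Step 4: moments at the slots.} Let $\bar\E$ be the average of $\E_k$ over the slots $k<n$. By \eqref{eq:close}, $\bar\E|\mathbf g|^2\le Kq+o(1)$. So, as $n\to\infty$ and then $q\to0$, the $\bar\E$-mean of any continuous function of $(t,\xi,s)$ of at most linear growth tends to its stationary Gaussian mean. First condition on $(t,\xi,s)$ and use \eqref{eq:sharp}. We obtain the following limits, whose right sides refer to the variables of Lemma~\ref{lem:flag}:
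\begin{align*}
q^{-1}\bar\E\nu^2&\to p, &
q^{-1}\bar\E(w\nu)&\to-\E\phi'(\xi)=-\E(\alpha\xi)/X,\\
q^{-1}\bar\E\nu'^2&\to\E(\alpha-\psi_*)^2, &
q^{-1}\bar\E(w\nu')&\to\E\big[(\alpha-\psi_*)\big(w-(\xi-s)/b\big)\big],\\
q^{-1}\bar\E(\nu\nu')&\to\E[\alpha(\alpha-\psi_*)], &
q^{-1}\bar\E(2ta+a^2)&\to2R\delta\tau\,\E(\alpha\xi)/X+R^2\delta^2p .
\end{align*}
Here Gaussian integration by parts gives $\E\phi'(\xi)=\E(\xi\phi)/X$ and $\E\partial_\xi\mu=\E[(\xi-s)\mu]/b$. The last limit uses $\E(t\mid\xi)=\tau\xi/X$.

By \eqref{eq:flag}, the three limits involving $\nu'$ are $O(\varepsilon)p$. Thus, for small $q$ and large $n$, uniformly in $\zeta\in\T$,
\begin{align}
\bar\E\big|w+R\nu+R(\delta F(\zeta)-1)\nu'\big|^2&\le1-qpR^2\big(1-O(\varepsilon)\big),\label{eq:noise}\\
\bar\E(2ta+a^2)&\le qpR^2\big(\delta^2+2\tau\delta+O(\varepsilon)\big).\label{eq:extra}
\end{align}

\emph{Step 5: cost and power.} One time in $m$ is a slot. By \eqref{eq:noise}, the average noise level in Lemma~\ref{lem:freeze} is at most $1-\gamma(1-O(\varepsilon))$. This is strictly below $\kappa^2$ if $\varepsilon$ is small. Since $d\ne0$, \eqref{eq:newloop} gives
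\[
\av e^2<\norm f_2^2+\norm{dH}_2^2,\qquad \av t^2\le\kappa^2P .
\]
The controller is admissible by Lemma~\ref{lem:normal}, and its cost is strictly smaller.

The transmitted signal is $t+a+(HF-1)a$. We have $|a_k|\le K\beta_k$ and $\E|t_k|\le K+\E|\mathbf g_k|^2$. By \eqref{eq:close}, the term $(HF-1)a$ therefore changes the average power by at most $K\varrho_mq/m$. Choose $m$ so that $K\varrho_m\le\varepsilon pR^2$. With \eqref{eq:extra}, the transmitted power is then at most
\[
P-\gamma\big(\lambda P-\delta^2-2\tau\delta-O(\varepsilon)\big).
\]
By \eqref{eq:delta}, this is below $P$ for small $\varepsilon$.
\end{IEEEproof}

\begin{rem}
The decoder has two unbiased estimates of $q\phi(\xi_k)$. The estimate $\hat\alpha_k$ comes from the pulses and is almost uncorrelated with the channel noise. The estimate $\check\alpha_k$ comes from the ordinary transmissions and is correlated with it. Their difference cancels part of the noise without biasing the signal.
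\end{rem}

\begin{rem}
For colored noise, Theorem~\ref{thm:improve} gives $\Jc<\Jl$ whenever an optimal design of Lemma~\ref{lem:lti} satisfies $\int\log(|c|^2+|SH|^2)<\log(1+\sigma^2)$.
\end{rem}

\subsection{Matched Designs}
From now on $H=1$. A linear design is \emph{matched} at $\sigma^2$ if
\begin{enumerate}
\item[(M1)] $|c|^2+|S|^2=1+\sigma^2$ on $\T$, and $S/M$ is outer;
\item[(M2)] $d$ is outer, and $|d|=\eta|c|$ for a constant $\eta>0$;
\item[(M3)] $\chi=d\bar S/\bar c-f$ is orthogonal to $\Htwo$.
\end{enumerate}
The first part of (M1) says that the channel output is white and that the power is $\sigma^2$. Put
\[
\ell=\max\{\deg N,\ \deg M-1\}\le n_x .
\]

\begin{lem}\label{lem:rational}
A matched design is rational. There are polynomials $Z\ne0$ and $\Delta$, and a finite Blaschke product $\theta$, such that $S=M/\Delta$ and
\begin{equation}\label{eq:algebraic}
L\theta Z^2=\eta M(M-\Delta),\qquad \deg Z\le\ell,\qquad \deg\Delta\le\max\{\ell,\deg M\}.
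\end{equation}
If $L=0$, then $|\Gamma|$ is constant on $\T$.
\end{lem}
\begin{IEEEproof}
Since $D=d/S$ and $\Phi=cD$, (M1) gives
\begin{equation}\label{eq:chi}
\bar c\chi=d\bar S-f\bar c=(1+\sigma^2)D-\Gamma\bar c .
\end{equation}
The function $Z=MD=d/(S/M)$ is in $\mathcal N^+$, and $(1+\sigma^2)Z=N\bar c+M\bar c\chi$. As $c$ is bounded, the right side is in $\mathcal L_2$. By (M3), it contains no power of $\zeta$ above $\ell$. So $Z$ is a polynomial of degree at most $\ell$.

The function $\Delta=M/S$ is outer, and $(1+\sigma^2)|\Delta|^2=|M|^2+|Z|^2/\eta^2$. By the Fej\'er--Riesz theorem it is a polynomial of the stated degree, with no zeros in the closed disk. Now $d=Z/\Delta$ and $c=\theta d/\eta$ with $\theta$ inner. The equation $S-1=LcD$ becomes \eqref{eq:algebraic}. If $L\ne0$, this shows that $\theta$ is rational.

If $L=0$, then $S=1$ and $|c|^2=\sigma^2$. Hence $\chi=\Phi/\sigma^2-f$ is in $\Htwo$ and must vanish. Thus $\Gamma=(1+\sigma^{-2})cd$ has constant modulus, and $\theta$ is again rational.
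\end{IEEEproof}

\begin{lem}\label{lem:converse}
The cost of a matched design equals $\Jf$.
\end{lem}
\begin{IEEEproof}
Take any admissible controller with channel feedback and power at most $\sigma^2$. Choose polynomials $U,V$ with $UM+VN=1$. For a Laurent polynomial $Q$, put $F_1=\Delta U-QN$ and $F_2=\Delta V+QM$. By \eqref{eq:normal},
\[
\iota:=F_1\epsilon+F_2e=(\Delta/M)\epsilon-F_2\tilde u .
\]
Since $\Delta(0)=M(0)=1$, the vector $\iota_0^{n-1}$ is a unit triangular transformation of $\epsilon_0^{n-1}$ plus a function of $r_0^{n+j-1}$, for some fixed $j$. In terms of differential entropy $\mathsf h$,
\[
\mathsf h(\iota_0^{n-1})\ge\mathsf h(\epsilon_0^{n-1})-I(\epsilon_0^{n+j-1};r_0^{n+j-1}).
\]
Given $\epsilon$ and the earlier outputs, $r_k$ is Gaussian with unit variance. The mutual information is therefore at most $\frac12\sum_{k<n+j}\log(1+\E t_k^2)$. Bound the left side by the Gaussian entropy, use concavity of the logarithm, and let $n\to\infty$. This gives $\av\iota^2\ge1/(1+\sigma^2)$.

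Let $\chi'$ be a Laurent polynomial with only negative powers. Then $(\chi'\epsilon)_k$ involves only future innovations and is independent of $e_k$. Hence
\begin{equation}\label{eq:bound}
(1+\sigma^2)^{-1/2}\le\norm{F_2}_\infty\big(\av e^2+\norm{\chi'}_2^2\big)^{1/2}+\norm{F_1-F_2\chi'}_\infty .
\end{equation}
The function $F_*=\bar c/((1+\sigma^2)d)$ is rational with constant modulus $1/((1+\sigma^2)\eta)$. Since $M$ has no zeros on $\T$, we can choose $Q$ so that $F_2\to F_*$ uniformly. Then $F_1=1/S-F_2\Gamma\to F_*\chi$ by \eqref{eq:chi}. By (M3) and rationality, we can also let $\chi'\to\chi$ uniformly. In the limit, \eqref{eq:bound} gives
\begin{equation}\label{eq:value}
\av e^2\ge\eta^2(1+\sigma^2)-\norm\chi_2^2 .
\end{equation}
By (M2) and (M3), $\eta^2\norm S_2^2=\norm f_2^2+\norm\chi_2^2$ and $\eta^2\norm c_2^2=\norm d_2^2$. By (M1), the right side of \eqref{eq:value} is therefore $\norm f_2^2+\norm d_2^2$, which the design attains.
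\end{IEEEproof}

\subsection{The Main Theorem}
\begin{thm}\label{thm:main}
Suppose that the plant satisfies the assumptions of Section~\ref{sec:problem}, the channel noise is white, and $\sigma^2$ is feasible. Take any optimal design from Lemma~\ref{lem:lti}. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Jc=\Jl$.
\item[(b)] The design has a white channel output, and $S/M$ is outer.
\item[(c)] The design is matched.
\item[(d)] $\Jf=\Jl$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a)$\Rightarrow$(b). Theorem~\ref{thm:improve} gives $\Sigma\ge1+\sigma^2$. But $\int(|c|^2+|S|^2)=1+\sigma^2$. By \eqref{eq:Sigma} and Jensen's inequality, $|c|^2+|S|^2$ is constant and $\vartheta=1$. Since $d$ is outer and $cd=(M\Phi)(S/M)$ with $M\Phi\in\Htwo$, the inner factor of $S/M$ divides both $c$ and $S$. It is therefore constant.

(b)$\Rightarrow$(c). Condition (M1) is (b), and (M2) is \eqref{eq:factor}. The right side of \eqref{eq:foc} is now a constant times $\int Lh/S$. The function $Lh/S=(L/M)h/(S/M)$ lies in $\mathcal N^+\cap\mathcal L_1=\mathcal H_1$ and vanishes at $0$. Its integral is zero, which gives (M3).

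(c)$\Rightarrow$(d) is Lemma~\ref{lem:converse}. Finally, (d)$\Rightarrow$(a) because $\Jf\le\Jc\le\Jl$.
\end{IEEEproof}

\section{Plants for Which LTI Control Is Optimal}\label{sec:plants}
Condition (b) is checked on the solution of the convex problem. The results of this section need only the classical LQG design. The channel noise is white throughout.

\begin{cor}\label{cor:poles}
If $L$ has more than $\ell$ distinct finite poles, then $\Jc<\Jl$ at every feasible SNR. In particular, this holds if the LQG loop has more than $n_x$ distinct nonzero poles that are neither eigenvalues of $A$ nor zeros of $G_{yu}$.
\end{cor}
\begin{IEEEproof}
If $\Jc=\Jl$, then \eqref{eq:algebraic} holds. The poles of $L$ lie outside the disk, where $\theta$ has no zeros. So each finite pole is a zero of $Z$, and there are at most $\ell$ of them. The second claim follows from \eqref{eq:L}.
\end{IEEEproof}

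\begin{thm}\label{thm:family}
For white channel noise, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Jc=\Jl$ for an unbounded set of values of $\sigma^2$.
\item[(b)] $\Jc=\Jl$ for every feasible $\sigma^2$.
\item[(c)] The moduli $g=|\Gamma S_0|$ and $a_0=|1-S_0|$ are constant on $\T$, and $S_0/M$ has no zeros in the open disk.
\end{enumerate}
In that case the optimal cost at feasible $\sigma^2$ is $J_0+g^2/(1+\sigma^2-a_0^2)$.
\end{thm}
\begin{IEEEproof}
Put $T=1-S_0=-L\Gamma$. We first note a consequence of the first and last conditions in (c). They give $\Gamma S_0=g\theta_0$ with $g>0$ and $\theta_0$ inner, and $S_0/M$ has no zeros on $\T$ either. Hence
\begin{equation}\label{eq:T}
T/\theta_0=-g\,\frac{L/M}{S_0/M}\quad\text{is stable and vanishes at }0 .
\end{equation}

(a)$\Rightarrow$(c). Let $\sigma^2\to\infty$ through the given set, and take the optimal designs, which are matched. Since $\norm f_2^2\le\varphi(0)\to0$, we have $f\to0$ and $S\to S_0$ in $\Htwo$, $\Phi S\to\Gamma S_0$ in $\mathcal H_1$, and $\eta\to0$. By (M1) and (M2),
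\begin{equation}\label{eq:flat}
|\Phi S|+\eta|S|^2\quad\text{is constant on }\T .
\end{equation}
So $|\Gamma S_0|$ is constant. The functions $S/M$ are zero-free and equal $1$ at the origin. By Hurwitz's theorem, their limit $S_0/M$ is zero-free in the disk. Thus \eqref{eq:T} holds.

By (M3), $f/\eta$ is the projection onto $\Htwo$ of $\bar S\,\Phi S/|\Phi S|$. The latter tends in $\mathcal L_2$ to $\theta_0\bar S_0=\theta_0-\theta_0\bar T$, whose projection is $\theta_0$ by \eqref{eq:T}. So $f=\eta\theta_0+o(\eta)$ in $\Htwo$. Inserting this in \eqref{eq:product} gives, in $\mathcal L_1$,
\[
|\Phi S|+\eta|S|^2=g-\eta\operatorname{Re}(2S_0-1)+\eta|S_0|^2+o(\eta)=g+\eta|T|^2+o(\eta).
\]
By \eqref{eq:flat}, $|T|$ is constant.

(c)$\Rightarrow$(b). Put $\varsigma=1+\sigma^2$. Any design that meets the power constraint satisfies
\[
\log\varsigma>\log\norm S_2^2\ge\int\log|S|^2\ge\int\log|M|^2=\int\log|S_0|^2=\log\max\{1,a_0^2\}.
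\]
The last equality holds because an inner function that vanishes at $0$ preserves the uniform measure on $\T$. Hence $\Psi=1/(1-T/\varsigma)$ is stable and has a stable inverse. Define
\[
\eta=\frac{g}{\varsigma-a_0^2},\qquad f=\frac{g\theta_0\Psi}{\varsigma},\qquad d=\sqrt{\eta g(1-1/\varsigma)}\,\Psi,\qquad c=\frac{\theta_0d}{\eta}.
\]
Using $Lg\theta_0=-TS_0$, we find $S=S_0\Psi$ and $\Phi S=g(1-1/\varsigma)\theta_0\Psi^2=cd$. So this is a design, it satisfies (M2), and $S/M$ is outer. Further,
\[
\varsigma-|S|^2=(\varsigma-a_0^2)(1-1/\varsigma)|\Psi|^2=|c|^2,\qquad \chi=-\eta\theta_0\bar T .
\]
These identities and \eqref{eq:T} give (M1) and (M3). By Lemma~\ref{lem:converse} the design is optimal, and \eqref{eq:value} gives its cost.

(b)$\Rightarrow$(a) holds because $f=0$ is feasible for all large $\sigma^2$.
\end{IEEEproof}

The case $G_{yu}=0$ is zero-delay transmission of the stationary source $\Gamma\epsilon$, studied in \cite{jscc}. Here the improvement cannot be obtained by time variation alone.

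\begin{cor}\label{cor:open}
Suppose that $G_{yu}=0$, the channel noise is white, and $\sigma^2>0$. Then $\Jc=\Jl$ if and only if $|\Gamma|$ is constant on $\T$. No linear time-varying encoder and decoder have a cost below $\Jl$.
\end{cor}
\begin{IEEEproof}
We have $L=0$ and $S_0=1$, so the first claim follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:rational} and Theorem~\ref{thm:family}.

For the second, take an optimal design. By \eqref{eq:foc}, $f$ is the projection of $\eta\Phi/|\Phi|$ onto $\Htwo$. Let $\mathsf G,\mathsf F,\mathsf T$ be the $n\times n$ Toeplitz matrices of $\Gamma,f,\Phi/|\Phi|$. Then $\mathsf T$ is a contraction whose lower triangular part is $\mathsf F/\eta$. A linear code is given by lower triangular matrices $\mathsf C,\mathsf D$. In the Frobenius norm,
\begin{align*}
\sum_{k<n}\E(e_k^2+\eta^2t_k^2)&=\norm{\mathsf G-\mathsf{DC}}^2+\norm{\mathsf D}^2+\eta^2\norm{\mathsf C}^2\\
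&\ge\norm{\mathsf G-\mathsf{DC}}^2+2\langle\mathsf F,\mathsf{DC}\rangle\ \ge\ 2\langle\mathsf F,\mathsf G\rangle-\norm{\mathsf F}^2 .
\end{align*}
After division by $n$, the right side tends to $\norm f_2^2+2\eta\norm\Phi_1=\varphi(f)+\eta^2\sigma^2$.
\end{IEEEproof}

\subsection{Examples}
Consider the first-order plant
\[
x_{k+1}=ax_k+u_k+v_{1,k},\qquad y_k=x_k+\sqrt{\rho_y}\,v_{2,k},\qquad |z_k|^2=x_k^2+\rho_uu_k^2 ,
\]
with $|a|\notin\{0,1\}$ and $\rho_u,\rho_y\ge0$. Up to nonzero constants,
\[
\Gamma=\frac1{1-a\zeta},\qquad L=\frac{\zeta(1-a\zeta)}{(1-a_c\zeta)(1-a_f\zeta)} .
\]
Here $a_c=a\rho_u/(X_c+\rho_u)$ and $a_f=a\rho_y/(X_f+\rho_y)$, where $X_c,X_f\ge1$ solve the two Riccati equations. Thus $\ell=0$.

If $\rho_u>0$ or $\rho_y>0$, then $L$ has a finite pole, and Corollary~\ref{cor:poles} gives $\Jc<\Jl$ at every feasible SNR. If $\rho_u=\rho_y=0$, then $S_0=1-a\zeta$, $g=a_0=|a|$ and $J_0=1$. Theorem~\ref{thm:family} then recovers the optimality shown in \cite{fmb}, with cost $(1+\sigma^2)/(1+\sigma^2-a^2)$. That optimality is therefore lost under an arbitrarily small control penalty or measurement noise.

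In the numerical example of \cite{jrb}, all four plant transfer functions equal $1/(z(z-2))$, and the feasible values are $\sigma^2>12$. Here $\Gamma=-4/(1-2\zeta)$ and $L=\zeta^2(1-2\zeta)$, so $\ell=0$. The left side of \eqref{eq:algebraic} would be nonzero with at least a double zero at the origin. The right side has at most a simple zero there, since $\deg(M-\Delta)\le1$. So the LTI performance curve of that example lies strictly above the true optimum for every $\sigma^2>12$.

\section{Conclusion}
For the scalar-input, scalar-measurement plants considered here, the LTI solution of \cite{jrb} is globally optimal over a white channel exactly when channel feedback would not improve on it. At every other feasible SNR, a deterministic nonlinear controller does strictly better.

Several questions remain. The construction relies on rare events, so the gain it guarantees may be very small, and the value of $\Jc$ in the unmatched case is not determined. For colored noise, Theorem~\ref{thm:improve} gives only a sufficient condition for improvement. In closed loop, we have not determined how much of the gap linear time-varying controllers can recover.

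\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:flag}]
Put $X_s=\E s^2=X-b$. First let $\phi$ be the indicator of $[RX,RX+1]$. Let $\psi(\rho,s)$ be the indicator of
\[
|s-RX_s|\le R^{3/4},\qquad |\rho-s-R(b+\delta)|\le R^{3/4}.
\]
As $R\to\infty$, we have $p=\exp(-R^2X/2+O(R))$ and $\E(\alpha\xi)/X=p(R+O(1))$. This gives the first inequality in \eqref{eq:flag}.

Given any $\xi$ with $\alpha=1$, the variables $s$ and $\xi+w+R\delta-s$ are Gaussian with bounded variances. Their means are $RX_s+O(1)$ and $R(b+\delta)+O(1)$. So for some $c_1>0$ and large $R$,
\[
\Pr(\alpha=1,\ \psi_*=0)\le p\,e^{-c_1R^{3/2}} .
\]
The variables $s$ and $\xi+w-s$ are independent, with variances $X_s$ and $b+1$. Hence
\[
\Pr(\alpha=0,\ \psi_*=1)\le\exp\Big(-\frac{R^2}{2}\Big(X_s+\frac{(b+\delta)^2}{b+1}\Big)+O(R^{7/4})\Big),
\]
also when $X_s=0$. Since $(b+\delta)^2/(b+1)>b$, this is at most $pe^{-c_2R^2}$ for some $c_2>0$ and large $R$.

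Split the second expectation in \eqref{eq:flag} according to whether $1+|w|+|\xi-s|\le R^2$. The first part is at most $R^2\Pr(\alpha\ne\psi_*)=o(p)$. The second is $O(e^{-c_3R^4})=o(p)$ for some $c_3>0$. So \eqref{eq:flag} holds for a large $R$, which we fix.

Now periodize the two indicators with growing periods and take Fej\'er means of sufficiently high order. These are trigonometric polynomials with values in $[0,1]$. They converge to the indicators off the boundaries of the two sets, and these boundaries have probability zero. By dominated convergence, the strict inequalities \eqref{eq:flag} persist for close enough approximations.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:freeze}]
For each $G$, put $\Xi_n=\sum_{k<n}\zeta^kG\mathbf n_k$ and $V_n=\E\norm{\Xi_n}_2^2$. By causality, $V_n\ge\sum_{k<n}\E|(G\mathbf n)_k|^2$. Moreover,
\[
V_{n+1}-V_n=2\E\langle\Xi_n,\zeta^nG\mathbf n_n\rangle+\E\int|G\mathbf n_n|^2 .
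\]
The first term has mean zero over $\omega_n$, and the second is bounded.

To bound the first term, split its explicit factor $G$ into the first $j$ terms and a tail $G^{(j)}$. The tail contributes $O(\norm{G^{(j)}}_2\sqrt{V_n})$. The first $j$ terms meet only $j$ coefficients of $\Xi_n$. For fixed $j$, each of these has root mean square $o(\sqrt n)$ by \eqref{eq:l1}. Letting $j$ grow slowly with $n$ gives
\[
|V_{n+1}-V_n|^2=o(1)\,(n+1+V_n),
\]
uniformly in the dither.

Collect all the $V_n$ and all the sums $\sum_{k<n}Y_k$ in one vector. Let $\mathbf b_n$ be its increment from $n$ to $n+1$, minus the mean of that increment over $\omega_n$. Put $\mathbf U_n=\sum_{k<n}\mathbf b_k$. The mean increments of $V_n$ are bounded, so $V_n\le O(n)+|\mathbf U_n|$. Hence there are constants $\varepsilon_n\to0$ with
\[
|\mathbf b_n|^2\le\varepsilon_n\,(n+1+|\mathbf U_n|).
\]
Since $\mathbf b_n$ has mean zero, we can choose $\omega_n$, recursively, so that $\mathbf U_n^T\mathbf b_n\le0$. Then
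\[
|\mathbf U_{n+1}|^2\le|\mathbf U_n|^2+\varepsilon_n\,(n+1+|\mathbf U_n|).
\]
Induction gives $|\mathbf U_n|=O(n)$, and summation then gives $|\mathbf U_n|^2=o(n^2)$. So each quantity in the vector equals the sum of its mean increments up to $o(n)$, which proves the lemma.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{wits} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, 1968.
\bibitem{jrb} E.~Johannesson, A.~Rantzer, and B.~Bernhardsson, ``Optimal linear control over channels with signal-to-noise ratio constraints,'' arXiv preprint, Mar. 2012.
\bibitem{bansal} R.~Bansal and T.~Ba\c{s}ar, ``Simultaneous design of measurement and control strategies for stochastic systems with feedback,'' \emph{Automatica}, vol.~25, 1989.
\bibitem{tsm} S.~Tatikonda, A.~Sahai, and S.~Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
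\bibitem{silva} E.~I. Silva, M.~S. Derpich, J.~{\O}stergaard, and M.~A. Encina, ``A characterization of the minimal average data rate that guarantees a given closed-loop performance level,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{tanaka} T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' arXiv:1510.04214.
\bibitem{gastpar} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{fmb} J.~S. Freudenberg, R.~H. Middleton, and J.~H. Braslavsky, ``Stabilization with disturbance attenuation over a Gaussian channel,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007.
\bibitem{bmf} J.~H. Braslavsky, R.~H. Middleton, and J.~S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
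\bibitem{jscc} E.~Johannesson, A.~Rantzer, B.~Bernhardsson, and A.~Ghulchak, ``Optimal linear joint source-channel coding with delay constraint,'' arXiv preprint, 2012.
\bibitem{akyol} E.~Akyol, K.~Viswanatha, K.~Rose, and T.~Ramstad, ``On zero delay source-channel coding,'' arXiv:1302.3660.
\bibitem{lev} O.~Lev and A.~Khina, ``Schemes for LQG control over Gaussian channels with side information,'' arXiv:2004.03927.
\bibitem{verdu} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.
\bibitem{luli} Y.~Lu and T.~Li, ``Linear optimality in the Witsenhausen's counterexample,'' arXiv:2610.25853, 2026.
\bibitem{blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.
\bibitem{garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{ts} H.~L. Trentelman and A.~A. Stoorvogel, ``Sampled-data and discrete-time $H_2$ optimal control,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.
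\end{thebibliography}
\end{document}
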